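# Model-free Variable Selection in Diverging Dimension: The Sample Complexity of Learning Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient learning selects variables without a working model. This article determines how many observations such selection requires when the dimension diverges. The regression function has a Hessian bounded in operator norm and depends on at most $s$ of $p$ variables, each with a partial derivative of $L^2$ norm at least $\kappa$. The design is any strongly log-concave distribution with bounded condition number. We prove that the sample size $n^*$ needed to misclassify fewer than $m$ variables satisfies

$$\log n^*\asymp\Big\{\frac1{\kappa^2}+\Big(\frac{s}{m\kappa^2}\Big)^{1/3}\Big\}\log s+\log\log p$$

for large $s$, $s^{-1/5}\le\kappa\le\kappa_0$ and $m\le s/20$. If the design distribution is known, the second term in braces disappears. For fixed $\kappa$, a power of $n$ informative variables can therefore be recovered exactly under a known design, and up to any fixed fraction of errors under an unknown one. Exact recovery under an unknown design is possible up to $s\asymp(\log n/\log\log n)^3$ and no further. At these sample sizes the regression function itself cannot be estimated consistently.

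**Keywords:** diverging dimension, learning gradients, log-concave design, minimax lower bound, polynomial kernel, variable selection

## 1. Introduction

Modern regression problems often have many candidate variables, and the number $s$ of informative ones can also be large. Under a linear or additive model, selection is well understood (Tibshirani, 1996; Huang et al., 2010). Without a model, the informative variables may interact at every order, and it is unclear how large $s$ can be.

Gradient learning avoids enumerating these interactions (Mukherjee and Zhou, 2006; Ye and Xie, 2012; Rosasco et al., 2013). A variable is informative exactly when its partial derivative is nonzero, so only $p$ functions have to be learned. Yang et al. (2016) studied selection consistency of this approach under an unknown design, a Hessian bounded in operator norm, and a lower bound on the informative gradients. Their theory is for fixed $p$, and they left diverging dimension as an open problem.

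Existing results suggest a pessimistic answer. The local methods of Lafferty and Wasserman (2008) and Bertin and Lecué (2008) keep $s$ bounded. Over a coordinatewise Sobolev class, Comminges and Dalalyan (2012) proved that consistent selection requires $s=O(\log n)$. He et al. (2021) differentiate a kernel ridge fit and let both $p$ and $s$ diverge. They need the regression function to lie in the reproducing kernel Hilbert space (RKHS) and to be estimated consistently there, and their general bounds involve norms whose growth with $s$ is not quantified.

This article solves the diverging-dimension problem, up to constants in the exponent, under the Hessian and gradient conditions of Yang et al. (2016) and a nonparametric class of dependent designs. There are three findings.

First, the barrier $s=O(\log n)$ disappears. With a known design, as in the model-X framework of Candès et al. (2018), the sample size needed for exact recovery is polynomial in $s$ and logarithmic in $p$. With an unknown design, the same holds if a small fraction of errors is allowed.

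Second, removing the last errors under an unknown design costs $\exp\{\Theta(s^{1/3}\log s)\}$ observations. We determine the whole trade-off between the sample size and the number of errors.

Third, selection is strictly easier than regression. It succeeds at sample sizes for which the minimax risk of estimating the regression function diverges. To our knowledge, no earlier result gives selection with $s\gg\log n$ under second-order smoothness alone.

We use several earlier ideas. Bizeul and Klartag (2025) showed that Lipschitz functions can be learned from polynomially many samples when the design admits dimension-free polynomial approximation. Bizeul and Klartag (2026) proved such approximation for strongly log-concave measures, using the heat flow of Klartag and Putterman (2023). These results do not settle our problem. The partial derivatives are Lipschitz but unobserved, and the observed function may vary on a scale $\sqrt s$ times larger. Our new analytic ingredient is a dimension-free bound on the low-degree part of the gradient of a polynomial regression residual. It makes the bias a product of two approximation errors, as happens for series estimators of smooth functionals (Newey, 1994).

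Our lower bounds use a Gaussian tensor field repaired by a convex envelope. Baliga (2026) used this device for density and score estimation, and found an exponent $1/3$ for Wasserstein estimation of a density. Here the field enters both the design and the regression function, so that a direct effect and a confounded effect cannot be told apart. This is in the spirit of Robins and Ritov (1997) and Shah and Peters (2020).

Section 2 defines the method, Section 3 states the results, and Section 4 illustrates them. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model-free variable selection

### 2.1 Preambles

We observe $n$ independent copies of $(x,y)$, where $x=(x^{(1)},\dots,x^{(p)})^T$ has density $e^{-V}$ and

$$y=f^*(x)+\epsilon,\qquad E(\epsilon\mid x)=0 .$$

Let $g^*=\nabla f^*$ and $\mathcal A^*=\{l:g_l^*\not\equiv0\}$. The number of errors made by a selected set $\mathcal A$ is $|\mathcal A\triangle\mathcal A^*|$.

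For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of the entries. For functions, $\|h\|^2=E|h(x)|^2$, with inner product $\langle\cdot,\cdot\rangle$. For a vector field $G$, put $\nabla^*G=G^T\nabla V-\operatorname{div}G$. Integration by parts gives

$$\langle\nabla h,G\rangle=\langle h,\nabla^*G\rangle. \tag{1}$$

Let $\mathcal P_k(A)$ be the polynomials of degree at most $k$ in the variables indexed by $A$. This is the RKHS of the kernel $(1+x_A^Tx'_A)^k$. Let $\mathcal G_r(B)$ be the vector fields $G$ with $G_l\in\mathcal P_r(B)$ for $l\in B$ and $G_l=0$ otherwise.

### 2.2 Two-degree formulation

The method fits a polynomial of degree $k$, differentiates it, and refits the gradient at the lower degree $r=\lfloor k/(2\beta)\rfloor$. Here $\beta$ is the condition number in Assumption A2 below, and $s\le p$ is an upper bound on $|\mathcal A^*|$. With $\widehat E$ the empirical expectation of Section 2.3, define

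$$(\hat f,\hat A)=\operatorname*{argmin}_{|A|\le s^{19},\ F\in\mathcal P_k(A)}\ \widehat E(F^2-2yF)+s^{-14}|A|, \tag{2}$$

$$(\hat g,\hat B)=\operatorname*{argmin}_{|B|\le s^{19},\ G\in\mathcal G_r(B)}\ \widehat E(|G|^2-2G^T\nabla\hat f)+s^{-4}|B|. \tag{3}$$

The powers of $s$ are chosen for convenience. When $V$ is known, identity (1) removes the need for (2), as in average derivative estimation (Härdle and Stoker, 1989). We then use

$$(\tilde g,\tilde B)=\operatorname*{argmin}_{|B|\le s^{19},\ G\in\mathcal G_r(B)}\ \widehat E(|G|^2-2y\nabla^*G)+s^{-4}|B|. \tag{4}$$

If a minimum is not attained, the estimate is set to zero. The selected set is $\widehat{\mathcal A}=\{l:\widehat E\hat g_l^2>\kappa^2/4\}$, with $\tilde g$ in place of $\hat g$ when $V$ is known.

### 2.3 Computing algorithm

Polynomials have heavy tails, so we estimate moments by medians of means (Nemirovsky and Yudin, 1983). Given $\delta\in(0,1)$, split the sample into $n_0=\lceil8\log\{3(p+1)^{2k}/\delta\}\rceil$ blocks of size $\lfloor n/n_0\rfloor$. Consider the variables

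$$x^\alpha\ \ (\deg x^\alpha\le2k),\qquad yx^\alpha\ \text{ and }\ yx^\alpha\partial_lV\ \ (\deg x^\alpha\le k,\ l\le p). \tag{5}$$

The last family is used only in (4). For each such variable $Z$, let $\widehat EZ$ be the median of its block averages. Extend $\widehat E$ linearly in the polynomial coefficients.

For a fixed subset, each of (2)–(4) reduces to a linear system. The search over subsets is expensive, and serves only to obtain logarithmic dependence on $p$. If $n\ge p^{Ck}\log(p/\delta)$ for a suitable constant $C$, all subsets can be fixed at $\{1,\dots,p\}$. The guarantees below are then unchanged, and the number of arithmetic operations is polynomial in $n$.

## 3. Asymptotic theory

Fix $\beta>1$. Throughout, $c,C,\kappa_0,s_0$ and the numbered constants are positive and depend only on $\beta$, and $p\ge s\ge s_0$.

**Assumption A1.** The gradient $\nabla f^*$ is 1-Lipschitz on $\mathbb R^p$, and $|\mathcal A^*|\le s$.

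**Assumption A2.** The design satisfies $I\preceq\nabla^2V\preceq\beta I$ on $\mathbb R^p$, in the sense that $V-|x|^2/2$ and $\beta|x|^2/2-V$ are convex.

**Assumption A3.** We have $E(\epsilon^2\mid x)\le1$, $\|f^*\|\le s^2$ and $\max_l|Ex^{(l)}|\le s^2$.

**Assumption A4.** For every $l\in\mathcal A^*$, $\|g_l^*\|\ge\kappa$.

Assumptions A1 and A4 are normalized, quantitative versions of the Hessian and gradient conditions in Yang et al. (2016). Assumption A2 replaces their compact support and Hölder density by a condition that keeps its meaning as $p$ grows. It covers all Gaussian designs with covariance eigenvalues in $[1/\beta,1]$, and an infinite-dimensional family with nonlinear dependence. No sparsity is imposed on that dependence. Assumption A3 is a loose normalization.

We begin with the population version of (2)–(3). Let $\Pi_k$ be the $L^2$ projection onto polynomials of degree at most $k$, applied componentwise to vector fields.

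**Lemma 1.** *Let a distribution on a Euclidean space of any dimension satisfy Assumption A2. Let $k\ge8$ and $r=\lfloor k/(2\beta)\rfloor$. Every $f$ with Lipschitz gradient satisfies*

$$\|\Pi_r\nabla(f-\Pi_kf)\|\le Ck^{-1/2}\|f-\Pi_kf\|,\qquad\|f-\Pi_kf\|\le Ck^{-1}\|\nabla^2f\|.$$

Differentiation enlarges the norm of the residual $f-\Pi_kf$ by a factor of at least $\sqrt k$, by (6) below. Lemma 1 shows that differentiation followed by refitting instead shrinks it by that factor. Under Assumption A1, the resulting bias is at most $C\sqrt s\,k^{-3/2}$.

**Theorem 2.** *Suppose Assumptions A1–A3 hold, $8\le k\le s$ and $n\ge s^{C_1k}\log(p/\delta)$. With probability at least $1-\delta$,*

$$\sum_{l=1}^p\Big(\|\hat g_l-g_l^*\|-\sqrt{2\beta/k}\Big)_+^2\le\frac{C_2s}{k^3},\qquad\max_{l\le p}\|\tilde g_l-g_l^*\|\le2\sqrt{2\beta/k}.$$

The next theorem is the main result. Exact recovery corresponds to $m=1$.

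**Theorem 3.** *Let $s^{-1/5}\le\kappa\le\kappa_0$, and let $m$ be an integer with $1\le m\le s/20$. Put*

$$K=\begin{cases}\kappa^{-2}+\{s/(m\kappa^2)\}^{1/3}&\text{if the design is unknown},\\ \kappa^{-2}&\text{if the design is known}.\end{cases}$$

*(i) Take $k=\lceil C_3K\rceil$. If $n\ge s^{CK}\log(p/\delta)$, then $P(|\widehat{\mathcal A}\triangle\mathcal A^*|\ge m)\le\delta$ under every model satisfying Assumptions A1–A4.*

*(ii) If $n\le\max\{s^{cK},cs^{-1}\log p\}$, then every selection rule makes at least $m$ errors with probability at least $1/2$ under some model satisfying Assumptions A1–A4 with standard normal noise.*

*Consequently, the least sample size $n^*$ at which some rule makes fewer than $m$ errors with probability at least $2/3$, uniformly over these models, satisfies*

$$\log n^*\asymp K\log s+\log\log p .$$

The last result shows that $f^*$ itself is out of reach at these sample sizes.

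**Theorem 4.** *Let $16\le k\le s^{7/15}$, $n\le s^{k/9}$ and $\kappa\le\kappa_0$. Even if the design is known to be $N(0,I_p)$, every estimator $\check f$ has $E\|\check f-f^*\|^2\ge cs/k^2$ under some model satisfying Assumptions A1–A4.*

For instance, fix $\kappa$ and let $p\le e^s$. With $n=\exp(C's^{1/3}\log s)$ for a large constant $C'$, exact selection succeeds under an unknown design. Yet the minimax squared error for $f^*$ is at least of order $s^{1/3}$.

## 4. Examples

The illustrations in this section are analytical, and no simulations are reported.

*Example 1.* Let $f^*(x)=\sum_i\varphi_i(w_i^Tx_S)$, where $|S|=s$, $|\varphi_i''|\le1$, and the matrix with rows $w_i^T$ has operator norm at most one. Assumption A1 holds. Coordinate vectors $w_i$ give an additive model, whereas dense vectors give interactions of all orders. The method needs no knowledge of this structure. Table 1 lists the limits that Theorem 3 gives for the whole class.

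| Design | Goal | Largest feasible $s$ |
|---|---|---|
| Known | Exact recovery | $n^{\Theta(1)}$ |
| Unknown | Errors below a small fixed fraction of $s$ | $n^{\Theta(1)}$ |
| Unknown | Exact recovery | $\Theta\{(\log n/\log\log n)^3\}$ |

Table 1: Limits on the number $s\le p$ of informative variables, for fixed $\kappa$ and $\log p\le\sqrt n$.

*Example 2.* The exponent $1/3$ has the following heuristic explanation. Let $\xi(z)$ be a random function of degree $k$ and unit variance in about $s$ variables. With fewer than $s^{ck}$ observations, its values look like independent noise. Its gradient has size $\sqrt k$, and its Hessian has operator norm about $k/\sqrt s$.

The regression function may therefore contain $b\xi(z)$ with $b\asymp\sqrt s/k$. A non-informative variable may have conditional mean $a\xi(z)$ with $a\asymp k^{-1/2}$. That variable then appears to have slope $ab\asymp\sqrt s\,k^{-3/2}$. The slope equals $\kappa$ when $k\asymp(s/\kappa^2)^{1/3}$.

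## 5. Summary

An operator-norm bound on the Hessian makes model-free selection possible far beyond $s\asymp\log n$. Learning the gradient functions has polynomial cost for a fixed signal level. The superpolynomial cost of exact recovery comes from not knowing the design.

Some questions remain. The constants in the exponents do not match, and the lower bound is proved only for $\kappa\ge s^{-1/5}$. Assumption A2 excludes designs with a boundary, so our theorems do not contain the fixed-dimension results of Yang et al. (2016), and they concern a different estimator. Finally, we attain the optimal order of $\log n$ in time polynomial in $n$ only when $p$ is polynomial in $s$.

## Appendix A. Technical proofs

We use the following standard facts; see Bakry et al. (2014) for the first and third. All functions involved, and the derivatives that occur, grow at most polynomially. This justifies the integrations by parts.

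**(F1)** If $\nabla^2V\succeq\alpha I$, then $\operatorname{Var}(h)\le\alpha^{-1}\|\nabla h\|^2$. An $L$-Lipschitz $h$ satisfies $\|h-Eh\|_{L^q}\le CL\sqrt{q/\alpha}$. For another density $e^{-V^\circ}$, the logarithmic Sobolev inequality gives

$$\mathrm{KL}(e^{-V^\circ}\,\|\,e^{-V})\le\frac1{2\alpha}\int|\nabla V^\circ-\nabla V|^2e^{-V^\circ}.$$

**(F2)** Assumption A2 passes to coordinate marginals. The convolution $e^{-V_t}=e^{-V}*N(0,tI)$ satisfies $(1+t)^{-1}I\preceq\nabla^2V_t\preceq\beta I$. The lower bounds follow from Prékopa's theorem. The upper bounds hold because mixtures of log-convex functions are log-convex.

**(F3)** If $\nabla^2V\preceq\beta I$, then

$$\|\nabla^*G\|^2=E\operatorname{tr}\{(\nabla G)^2\}+E\,G^T\nabla^2V\,G\le\|\nabla G\|^2+\beta\|G\|^2 .$$

We also use Theorem 1.1 of Bizeul and Klartag (2026). If $V-|x|^2/2$ is convex, then for every integer $j\ge0$ and every $h$ in the Sobolev space $H^1(e^{-V})$,

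$$\|h-\Pi_jh\|^2\le\|\nabla h\|^2/(j+1). \tag{6}$$

In the other direction, if $\nabla^2V\preceq\beta I$, every polynomial $F$ of degree at most $j$ satisfies

$$\|\nabla F\|^2\le\beta j\|F\|^2. \tag{7}$$

Indeed, (1) and (F3) give $\|\nabla F\|^4\le\|F\|^2(\|\nabla^2F\|^2+\beta\|\nabla F\|^2)$. Induction on $j$, applied to each $\partial_lF$, gives $\|\nabla^2F\|^2\le\beta(j-1)\|\nabla F\|^2$.

**Proof of Lemma 1:** Let $X$ have density $e^{-V}$, and let $X_t=X+W_t$ for an independent Brownian motion $W$. Put $u=f-\Pi_kf$ and $g=\nabla f$. For $h\in\{u,f,g\}$, write $h_t(v)=E\{h(X)\mid X_t=v\}$. For objects indexed by $t$, norms and $\nabla^*$ refer to the density $e^{-V_t}$ of $X_t$.

The heat semigroup preserves polynomial degree, so $u_t$ is orthogonal to all polynomials of degree at most $k$. Moreover, $\frac{d}{dt}\|u_t\|^2=-\|\nabla u_t\|^2$ for $t>0$ (Klartag and Putterman, 2023; Bizeul and Klartag, 2026, Section 2). Applying (6) to $X_t/\sqrt{1+t}$ gives $\|\nabla u_t\|^2\ge(k+1)\|u_t\|^2/(1+t)$. Since also $\|u_t\|\le\|u\|$, integration yields

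$$\|u_t\|\le(1+t)^{-k/2}\|u\|. \tag{8}$$

Set $\tau=1/k$, and consider consecutive times $t=i\tau$ and $t'=t+\tau$ for $i=0,1,\dots$. Given $X_{t'}=v$, the density of $X_t$ is proportional to $\exp\{-V_t(x)-|v-x|^2/(2\tau)\}$. Its Poincaré constant is at most $\tau$. The Markov property and differentiation of the convolution give

$$E\{h_t(X_t)\mid X_{t'}\}=h_{t'}(X_{t'}),\qquad E\{\nabla V_t(X_t)\mid X_{t'}\}=\nabla V_{t'}(X_{t'}), \tag{9}$$

$$\operatorname{Cov}\{h_t(X_t),X_t\mid X_{t'}\}=\tau\nabla h_{t'}(X_{t'}). \tag{10}$$

*The first inequality.* Let $G$ be a polynomial vector field of degree at most $r$ with $\|G\|=1$. Define the polynomial field $G_t=e^{-t\Delta/2}G$, so that $G_t(X_t)$ is a martingale. The Hermite expansion in $W_t$, followed by repeated use of (7), gives

$$\|G_t\|^2=\sum_{j=0}^r\frac{t^j}{j!}\|\nabla^jG\|^2\le\sum_{j=0}^r\binom rj(\beta t)^j=(1+\beta t)^r\le(1+t)^{k/2}. \tag{11}$$

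Let $I(t)=\langle u_t,\nabla^*G_t\rangle$. Since $u_t$ is orthogonal to $\operatorname{div}G_t$, we have $I(t)=\langle u_t,G_t^T\nabla V_t\rangle$. The martingale property and (9) imply

$$I(t)-I(t')=E\big[u_t(X_t)\,G_{t'}(X_{t'})^T\{\nabla V_t(X_t)-\nabla V_{t'}(X_{t'})\}\big].$$

Given $X_{t'}=v$, the factor multiplying $u_t(X_t)$ is a centered, $\beta|G_{t'}(v)|$-Lipschitz function of $X_t$. The conditional Poincaré inequality, (8) and (11) therefore give

$$|I(t)-I(t')|\le\beta\sqrt\tau\,\|u_t\|\,\|G_{t'}\|\le Ck^{-1/2}(1+i/k)^{-k/4}\|u\|.$$

By (F3) and (7), $|I(t)|\le\sqrt{\beta(r+1)}\,\|u_t\|\|G_t\|$, which tends to zero as $t\to\infty$. For $k\ge8$ we have $(1+i/k)^{-k/4}\le(1+i/8)^{-2}$. Summing over $i$ gives $|\langle\nabla u,G\rangle|=|I(0)|\le Ck^{-1/2}\|u\|$. Taking the supremum over $G$ proves the first inequality.

*The second inequality.* Put $H=\|\nabla^2f\|$. Subtracting a linear function from $f$ changes neither $u$ nor $H$. We may thus assume $Eg=0$, and then $\|g\|\le H$ by (F1).

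For $t>0$, the law of $X$ given $X_t$ has Poincaré constant at most $t$. Differentiation and integration by parts under this conditional law give

$$\nabla g_t=t^{-1}\operatorname{Cov}\{g(X),X\mid X_t\},\qquad g_t-\nabla f_t=\operatorname{Cov}\{f(X),\nabla V(X)\mid X_t\}.$$

Bound each covariance by the Cauchy–Schwarz and conditional Poincaré inequalities, treating the components of $g$ separately. For all $t\ge0$ this yields

$$\|g_t\|\le H,\qquad\|\nabla g_t\|\le H,\qquad\|g_t-\nabla f_t\|\le\beta tH. \tag{12}$$

Let $J(t)=\langle u_t,f_t\rangle$. By (9),

$$J(t)-J(t')=E\operatorname{Cov}\{u_t(X_t),f_t(X_t)\mid X_{t'}\}.$$

Split $f_t(X_t)$ into $g_{t'}(X_{t'})^TX_t$ and a remainder. By (10), (F3) and (12), the contribution of the first part has absolute value

$$\tau|\langle\nabla u_{t'},g_{t'}\rangle|=\tau|\langle u_{t'},\nabla^*g_{t'}\rangle|\le\tau\sqrt{1+\beta}\,H\|u_t\|.$$

The expected conditional variance of the remainder is at most

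$$\tau E|\nabla f_t(X_t)-g_{t'}(X_{t'})|^2\le\tau(\beta t+\sqrt\tau)^2H^2 .$$

Here we used (12) and $E|g_t(X_t)-g_{t'}(X_{t'})|^2\le\tau\|\nabla g_t\|^2$. Together with (8), these bounds give

$$|J(t)-J(t')|\le Ck^{-1}(1+i)(1+i/8)^{-4}H\|u\|.$$

Since $J(0)=\|u\|^2$ and $J(t)\to0$, summing over $i$ gives $\|u\|\le CH/k$. ∎

The next proposition treats the three fits (2)–(4) together.

**Proposition 5.** *Let $\mathcal W(A)$ be finite-dimensional subspaces of a Hilbert space, increasing in $A\subset\{1,\dots,p\}$, with orthogonal projections $P_A$. Let $\|h\|\le R$, $\lambda>0$ and $\varepsilon\le1/10$. Suppose that $\widehat Q$ is continuous on each subspace, $\widehat Q(0)=0$, and*

$$\big|\widehat Q(F)-\|F\|^2+2\langle h,F\rangle\big|\le\varepsilon(\|F\|^2+R^2)$$

*for all $F\in\mathcal W(A)$ with $|A|\le N$. Then $\widehat Q(F)+\lambda|A|$ has a minimizer $(\hat F,\hat A)$ over this range. Every minimizer satisfies $\|\hat F\|\le3R$ and $|\hat A|\le2R^2/\lambda$. For all $T\supset\hat A$ with $|T|\le N$,*

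$$\|\hat F-P_Th\|^2\le\lambda|T\setminus\hat A|+12\varepsilon R^2 .$$

**Proof of Proposition 5:** The criterion is coercive on each subspace, so a minimizer exists. Comparison with $(0,\emptyset)$ gives

$$(1-\varepsilon)\|\hat F\|^2-2R\|\hat F\|+\lambda|\hat A|\le\varepsilon R^2,$$

which implies the first two bounds. Write $Q(F)=\|F\|^2-2\langle h,F\rangle$. Since $\hat F\in\mathcal W(T)$, we have $\|\hat F-P_Th\|^2=Q(\hat F)-Q(P_Th)$. Comparison with $(P_Th,T)$ gives the last bound. ∎

**Proof of Theorem 2:** *Step 1: moments.* By (F1) and Assumption A3, $\|x^{(l)}\|_{L^{8k}}\le2s^2$ and $\|\partial_lV\|_{L^8}\le C$. Hölder's inequality gives $\|x^\alpha\|_{L^4}\le(2s^2)^{\deg x^\alpha}$ for degrees up to $2k$.

The function $f^*$ differs from its tangent plane at $Ex$ by at most $|x_{\mathcal A^*}-Ex_{\mathcal A^*}|^2/2$, which has $L^8$ norm at most $Cs$. The tangent plane thus has $L^2$ norm at most $Cs^2$. Moments of affine functions are equivalent under log-concave laws, so $\|f^*\|_{L^8}\le Cs^2$.

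Hence each of the at most $3(p+1)^{2k}$ variables $Z$ in (5) has $EZ^2\le s^{Ck}$. Apply Chebyshev's inequality within blocks, Hoeffding's inequality across blocks, and a union bound. With probability at least $1-\delta$, all these variables satisfy

$$|\widehat EZ-EZ|\le s^{Ck}\sqrt{\log(p/\delta)/n}. \tag{13}$$

The rest of the proof is deterministic on this event.

*Step 2: coefficients.* For $F=\sum_\alpha c_\alpha x^\alpha\in\mathcal P_k(A)$, put $[F]=\sum_\alpha|c_\alpha|(2s^2)^{\deg x^\alpha}$, so that $\|F\|\le[F]$. Since $|F(0)|\le\|F\|+[F-F(0)]$,

$$[F]\le\|F\|+2[F-F(0)]\le\|F\|+4s^2\sum_{l\in A}[\partial_lF].$$

By (7), $\sum_{l\in A}\|\partial_lF\|\le\sqrt{\beta k|A|}\,\|F\|$. Induction on the degree gives

$$[F]\le\big(1+4s^2\sqrt{\beta k|A|}\big)^k\|F\|. \tag{14}$$

Take $C_1$ large. For all polynomials $F,F'$ of degree at most $k$, each involving at most $s^{19}$ variables, (13) and (14) give

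$$|(\widehat E-E)FF'|\le s^{-30}\|F\|\|F'\|,\qquad|(\widehat E-E)yF|+|(\widehat E-E)yF\partial_lV|\le s^{-30}\|F\|. \tag{15}$$

*Step 3: unknown design.* By (15), Proposition 5 applies to (2) with $h=f^*$, $R=s^2$ and $\varepsilon=s^{-10}$. Thus $|\hat A|\le2s^{18}$, and (7) gives $\|\nabla\hat f\|\le3\sqrt{\beta k}\,s^2\le s^3$. The proposition then applies to (3) with $h=\nabla\hat f$, $R=s^3$ and the same $\varepsilon$. Thus $|\hat B|\le2s^{10}$.

Put $U=\hat B\cup\mathcal A^*$ and $T=\hat A\cup U$, so that $|T|\le s^{19}$. Let $P$ be the projection onto $\mathcal G_r(U)$, and let $f_T$ be the projection of $f^*$ onto $\mathcal P_k(T)$. Proposition 5 yields

$$\|\hat g-P\nabla\hat f\|\le2s^{-3/2},\qquad\|\hat f-f_T\|\le2s^{-2}.$$

By (F2), Lemma 1 applies to the marginal law of $x_T$. The Hessian of $f^*$ has rank at most $s$ and operator norm at most one, so $\|\nabla^2f^*\|\le\sqrt s$. Using (7), Lemma 1 and $k\le s$, we obtain

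$$\|\hat g-Pg^*\|\le2s^{-3/2}+\|\nabla(\hat f-f_T)\|+\|P\nabla(f_T-f^*)\|\le C\sqrt s\,k^{-3/2}.$$

For $l\notin\mathcal A^*$, we have $(Pg^*)_l=g_l^*=0$. For $l\in\mathcal A^*$, the function $g_l^*$ is 1-Lipschitz and depends only on $x_U$. Therefore (6) gives

$$\|(Pg^*)_l-g_l^*\|\le(r+1)^{-1/2}\le\sqrt{2\beta/k}. \tag{16}$$

The first assertion follows from the triangle inequality.

*Step 4: known design.* Applying (1) and (F3) to constant fields gives $|Eg^*|\le\sqrt\beta\|f^*\|$. Hence $\|g^*\|\le\sqrt\beta s^2+\sqrt s\le s^3$. Also $E(y\nabla^*G)=\langle g^*,G\rangle$. For the fields in (4), (15) and (7) give $|(\widehat E-E)y\nabla^*G|\le s^{-19}\|G\|$.

Apply Proposition 5 with $h=g^*$, $R=s^3$ and $\varepsilon=s^{-10}$. With $U=\tilde B\cup\mathcal A^*$, it gives $\|\tilde g-Pg^*\|\le2s^{-3/2}$. Together with (16), this proves the second assertion.

Finally, suppose all subsets are fixed at $\{1,\dots,p\}$. The factor in (14) is then at most $p^{Ck}$, and the same proof applies with $T=U=\{1,\dots,p\}$. This proves the claim in Section 2.3. ∎

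The lower bounds require two lemmas. Write $\mathcal Rh(x,v)=h(x+v)-h(x)-\nabla h(x)\cdot v$ for the Taylor remainder. The first lemma is a case of the convex-envelope extension of Azagra et al. (2018), and we include its short proof.

**Lemma 6.** *Let $h$ be a real $C^1$ function and $\mathcal E$ a nonempty set. Suppose $|\mathcal Rh(x,v)|\le L|v|^2/2$ for all $x\in\mathcal E$ and all $v$. Then some function $\bar h$ with $L$-Lipschitz gradient satisfies $\bar h=h$ and $\nabla\bar h=\nabla h$ on $\mathcal E$.*

**Proof of Lemma 6:** For $x\in\mathcal E$, consider the paraboloids $h(x)+\nabla h(x)^T(\cdot-x)\pm L|\cdot-x|^2/2$. Let $h^+$ be the infimum of the upper ones and $h^-$ the supremum of the lower ones. Then $h^-\le h\le h^+$.

Put $q=L|\cdot|^2/2$, and let $\Psi$ be the convex envelope of $\Phi=h^++q$. Since $h^-+q$ is convex, $\bar h=\Psi-q$ lies between $h^-$ and $h^+$. It therefore has the required values and gradients on $\mathcal E$.

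We have $\Phi(x+v)+\Phi(x-v)-2\Phi(x)\le2L|v|^2$. Thus $x\mapsto\{\Psi(x+v)+\Psi(x-v)\}/2-L|v|^2$ is a convex minorant of $\Phi$, and so is at most $\Psi$. It follows that both $q+\bar h$ and $q-\bar h$ are convex. Hence $\nabla\bar h$ is $L$-Lipschitz. ∎

From now on, $d=\lfloor s/2\rfloor$, $16\le k\le s^{7/15}$, $1\le M\le d$ and $\gamma=N(0,I_d)$. Terms $o(1)$ tend to zero as $s\to\infty$, uniformly in $p,m,\kappa,k$ and $M$. Define the inverse stereographic projection

$$\sigma(z)=\frac{(2z/\sqrt d,\ |z|^2/d-1)}{1+|z|^2/d},\qquad z\in\mathbb R^d .$$

It takes values in the unit sphere of $\mathbb R^{d+1}$. Let $\Gamma_1,\dots,\Gamma_M$ be independent tensors with independent standard normal entries, and put $\xi_j(z)=\Gamma_j\cdot\sigma(z)^{\otimes k}$. The components of $\xi=(\xi_1,\dots,\xi_M)$ are independent Gaussian fields with covariance $\{\sigma(z)^T\sigma(z')\}^k$.

For a large absolute constant $C_0$, let $\mathcal Z$ be the random set of points $z$ such that $|z|\le2\sqrt d$, $|\xi(z)|\le C_0\sqrt d$, and, for all $v$,

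$$|\xi(z+v)-\xi(z)|\le C_0\sqrt k\,|v|,\qquad|\mathcal R\xi(z,v)|\le C_0kd^{-1/2}|v|^2. \tag{17}$$

Call $\xi$ *regular* if

$$\gamma(\mathcal Z^c)\le e^{-d/4},\qquad\int(|\xi|+|\nabla\xi|)^4d\gamma\le s^4,\qquad\min_{l\le d}\gamma\big\{|\partial_l\xi_1|\ge\tfrac12\sqrt{k/d}\big\}\ge0.29. \tag{18}$$

**Lemma 7.** *(a) The field $\xi$ is regular with probability $1-o(1)$.*

*(b) Let $z_1,\dots,z_n$ be independent draws from $\gamma$, independent of $\xi$, with $n\le d^{k/8}$. Replacing the vectors $\xi(z_i)$ by fresh independent $N(0,I_M)$ vectors changes the joint law of $(z_i,\xi(z_i))_{i\le n}$ by $o(1)$ in total variation.*

**Proof of Lemma 7:** For independent $z,z'\sim\gamma$, put $\varrho=\sigma(z)^T\sigma(z')$. The formula for $\sigma$ gives $|\varrho|\le4|z^Tz'|/d+\big||z|^2/d-1\big|$. By Bernstein's inequality,

$$P(|\varrho|>d^{-1/4})\le Ce^{-c\sqrt d}. \tag{19}$$

We first prove (b). Since $\log n=o(\sqrt d)$, with probability $1-o(1)$ all pairs of distinct sample points have $|\varrho|\le d^{-1/4}$. On this event, the conditional covariance matrix $S$ of $(\xi_j(z_i))_{i\le n}$ satisfies $|S-I|\le nd^{-k/4}\le d^{-2}$. The divergence of $N(0,S)^{\otimes M}$ from $N(0,I)^{\otimes M}$ is then at most $M|S-I|^2\le d^{-3}$. Pinsker's inequality proves (b).

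For (a), we treat the three conditions in (18) in order.

*First condition.* Along any line with unit speed, the $j$th derivative of $\sigma$ has norm at most $Cd^{-j/2}$ for $j\le3$. To see this, write $z/\sqrt d=v_0+te$ with $|e|=1$ and $v_0\perp e$. Then $\sigma=(0,1)+2(v_0+te,-1)/(1+|v_0|^2+t^2)$, whose $t$-derivatives are bounded uniformly in $v_0$.

Write $\sigma_t$ for the value of $\sigma$ along a line with unit speed. The squared norm of the $j$th derivative of $\sigma_t^{\otimes k}$ is

$$\partial_t^j\partial_{t'}^j(\sigma_t^T\sigma_{t'})^k\big|_{t'=t}.$$

The chain rule expands this over partitions of the $2j$ differentiations. A partition with $i$ blocks contributes at most $Ck^id^{-j}$. A partition with a singleton contributes zero, because $|\sigma|=1$. So only $i\le j$ occurs, and the squared norm is at most $C(k/d)^j$.

Fix $z$ and put $\psi(v)=\sigma(z+v/\theta)^{\otimes k}$, where $\theta=C\sqrt{k/d}$ with $C$ large. By polarization, $\psi$ and its first three derivatives have operator norm at most one. For $t>0$ and unit vectors $e\in\mathbb R^d$ and $q\in\mathbb R^M$, consider the tensors

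$$q\otimes\frac{\psi(te)-\psi(0)}t,\qquad q\otimes\frac{\mathcal R\psi(0,te)}{t^2}.$$

By Taylor's formula, they have norm at most $\min(1,2/t)$ and are 1-Lipschitz in each of $q,e,t$. Their $\varepsilon$-covering number is therefore at most $(C/\varepsilon)^{M+d+2}$ for $\varepsilon\le1$.

By Dudley's inequality and Gaussian concentration (Vershynin, 2018), all their inner products with $(\Gamma_j)_{j\le M}$ are at most $C\sqrt d$ with probability at least $1-e^{-d}$. Undoing the scaling gives (17) at $z$. Gaussian tail bounds for $|z|$ and $|\xi(z)|$ now yield $E\gamma(\mathcal Z^c)\le3e^{-d/2}$. Markov's inequality gives the first condition.

*Second condition.* The variable $\partial_l\xi_j(z)$ is centered normal with standard deviation

$$\sqrt k\,|\partial_l\sigma(z)|=\frac{2\sqrt{k/d}}{1+|z|^2/d}. \tag{20}$$

The integral in (18) thus has mean at most $C(Mk)^2\le Cs^3$, and Markov's inequality applies.

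*Third condition.* Let $\nu_l$ be the $\gamma$-measure of the set where $|\partial_l\xi_1|$ exceeds (20). Then $E\nu_l>0.31$. Differentiating the covariance shows that $\partial_l\xi_1(z)$ and $\partial_l\xi_1(z')$ have correlation at most $k|\varrho|^{k-2}$ in absolute value.

Functions of two jointly normal variables are no more correlated than the variables themselves (Gebelein, 1941). With (19), this gives

$$\operatorname{Var}(\nu_l)\le kd^{-(k-2)/4}+Ce^{-c\sqrt d}\le d^{-2}.$$

Hence $\min_l\nu_l\ge0.3$ with probability $1-O(1/d)$. Finally, (20) is at least $\frac12\sqrt{k/d}$ on $\{|z|^2\le3d\}$, a set of $\gamma$-measure $1-o(1)$. ∎

**Proof of Theorem 3:** *Part (i).* Work on the event (13). By (15), variable $l$ is classified correctly whenever its gradient estimate has error at most $\kappa/3$.

Choose $C_3$ so that $\sqrt{2\beta/k}\le\kappa/6$. Since $K\le2s^{7/15}$, we have $8\le k\le s$ for large $s$. With a known design, Theorem 2 shows that there are no errors. With an unknown design, it bounds their number by $36C_2s/(\kappa^2k^3)$. This is less than $m$ when $C_3$ is large.

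*Part (ii).* We use three constructions, all with independent standard normal noise.

The first two have a common structure. For a uniformly random binary vector $\omega$ and an independent field $\xi$, we define an *ideal model*, which need not satisfy the assumptions. For each $\omega$ and each regular $\xi$, we find an *admissible model*, satisfying A1–A4, whose $n$-sample law is within $o(1)$ of the ideal one in total variation. The *reference model* is the ideal model with the sampled values of $\xi$ replaced by independent standard normal vectors.

By Lemma 7, if $n\le d^{k/8}$, the worst-case failure probability of a rule is at least its failure probability in the reference model, minus $o(1)$. In that model, failure is measured against the active set that $\omega$ assigns to the admissible models.

*Construction I: the term $\kappa^{-2}$.* Let $x\sim N(0,I_p)$ and $M=1$. For $\omega\in\{0,1\}^d$, put $z=(x^{(2j-\omega_j)})_{j\le d}$, which picks one variable from each of $d$ pairs. Set

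$$c_1=\frac1{12C_0},\qquad k=\Big\lfloor\frac{c_1^2}{16\kappa^2}\Big\rfloor,\qquad b=\frac{c_1\sqrt d}{k}.$$

For small $\kappa_0$, we have $16\le k\le s^{2/5}$. The ideal regression function is $h(z)=b\xi(z)$.

For regular $\xi$, (17) and Lemma 6 give a function $\bar h$ with $1/6$-Lipschitz gradient that agrees with $h$ to first order on $\mathcal Z$. Take $f^*=\bar h(z)$. At any point of $\mathcal Z$ we have $|\bar h|\le Cs$ and $|\nabla\bar h|\le C\sqrt s$. Taylor's formula then gives $\|f^*\|\le Cs\le s^2$.

By (18), for each $l\le d$, the bound $|\partial_l\bar h|\ge\frac b2\sqrt{k/d}$ holds on a set of measure at least $1/4$. Hence $\|\partial_l\bar h\|^2\ge c_1^2/(16k)\ge\kappa^2$, and the model is admissible. Its $n$-sample law is within $ne^{-d/4}=o(1)$ of the ideal one.

In the reference model, $y$ is $N(0,1+b^2)$ and independent of $x$. The data are therefore independent of $\omega$, and the number of errors stochastically dominates a $\mathrm{Bin}(d,1/2)$ variable. We have $d\ge8m$, and Hoeffding's inequality gives

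$$P\{\mathrm{Bin}(8m,1/2)<m\}\le e^{-9m/4}<1/9. \tag{21}$$

This proves the lower bound for $n\le s^{c\kappa^{-2}}$, whether or not the design is known.

*Construction II: the unknown design.* Put $\eta=\min\{1/2,(\beta-1)/(\beta+1)\}$. We will choose a small constant $a_0$ depending on $\eta$, and then a small constant $c_2$. Set

$$M=8m,\qquad k=\big\lfloor c_2\{s/(m\kappa^2)\}^{1/3}\big\rfloor,\qquad a=\frac{a_0}{\sqrt k},\qquad b=\frac\kappa a .$$

If $k<\kappa^{-2}$, then $K\le C\kappa^{-2}$ and Construction I suffices. Assume therefore that $k\ge\kappa^{-2}$. Then $16\le k\le s^{7/15}$, $d+M\le s$, and $kM\le8k^3\kappa^2m\le d/4$.

We use the first $d+M$ variables, written $x=(z,w)$. The others are independent standard normal variables and play no role. For $\omega\in\{0,1\}^M$, let

$$D=\operatorname{diag}\{a(1-\omega_j)\},\qquad\Sigma=I-D^2,\qquad h(z)=b\sum_{j=1}^M\sqrt{1-a^2\omega_j}\;\xi_j(z).$$

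The ideal model is

$$z\sim\gamma,\qquad w=D\xi(z)+\zeta,\qquad y=\frac{|z|^2}6+\kappa\sum_{j=1}^M\omega_jw_j+h(z)+\epsilon, \tag{22}$$

where $\zeta\sim N(0,\Sigma)$ is independent of $z$. Variable $w_j$ is informative exactly when $\omega_j=1$.

Consider the pair formed by $w_j$ and the $j$th contribution to $y$ in the reference model. It equals

$$(a\xi_j+\zeta_j,\ b\xi_j)\quad\text{if }\omega_j=0,\qquad(\zeta_j,\ \kappa\zeta_j+b\sqrt{1-a^2}\,\xi_j)\quad\text{if }\omega_j=1 .$$

In both cases it is centered normal with variances $1$ and $b^2$ and covariance $ab=\kappa$. These pairs are independent of one another and of $z$. The reference data are therefore independent of $\omega$. By (21), every rule makes at least $m$ errors among the $w_j$ with probability at least $8/9$.

It remains to build an admissible model for each regular $\xi$.

*The design.* The ideal design $\rho^\circ$ has potential

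$$V^\circ(z,w)=|z|^2/2+\zeta^T\Sigma^{-1}\zeta/2+\text{const},\qquad\zeta=w-D\xi(z).$$

Let $\mathcal E=\{(z,w):z\in\mathcal Z,\ |\zeta|\le\sqrt{d/k}\}$. Since $M\le d/(4k)$,

$$\rho^\circ(\mathcal E^c)\le e^{-d/4}+e^{-d/(8k)}\le e^{-c\sqrt s}.$$

For an increment $(v,v')$, the Taylor remainder of $V^\circ$ at $(z,w)$ is exactly

$$\tfrac12|v|^2+\tfrac12\big|\Sigma^{-1/2}\big[v'-D\{\xi(z+v)-\xi(z)\}\big]\big|^2-\zeta^T\Sigma^{-1}D\,\mathcal R\xi(z,v).$$

On $\mathcal E$, (17) bounds $|D\{\xi(z+v)-\xi(z)\}|$ by $C_0a_0|v|$, and the absolute value of the last term by $2C_0a_0|v|^2$. Also, $\Sigma^{-1}-I$ has operator norm at most $2a_0^2$. For small $a_0$, the remainder of $V^\circ-|x|^2/2$ is thus at most $\eta(|v|^2+|v'|^2)/2$ in absolute value.

Lemma 6, followed by normalization, gives a density $\bar\rho=e^{-\bar V}$ with

$$(1-\eta)I\preceq\nabla^2\bar V\preceq(1+\eta)I,\qquad\nabla\bar V=\nabla V^\circ\ \text{ on }\mathcal E .$$

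Now $\nabla V^\circ=(z-\nabla\xi^TD\Sigma^{-1}\zeta,\ \Sigma^{-1}\zeta)$. At a point of $\mathcal E$, both $|x|$ and $|\nabla V^\circ|$ are at most $C\sqrt s$. Hence $|\nabla\bar V(x)|\le C\sqrt s+2|x|$ everywhere. The second condition in (18) then gives $\int|\nabla V^\circ-\nabla\bar V|^4d\rho^\circ\le s^C$.

The integrand vanishes on $\mathcal E$. Applying (F1) to $\bar\rho$ and using the Cauchy–Schwarz inequality, we obtain

$$\mathrm{KL}(\rho^\circ\|\bar\rho)\le s^C\rho^\circ(\mathcal E^c)^{1/2}\le s^Ce^{-c\sqrt s}=o(1/n). \tag{23}$$

Moreover, $\int x^T\nabla\bar V\,d\bar\rho=d+M$ and $x^T\nabla\bar V(x)\ge|x|^2/2-C\sqrt s\,|x|$. Thus $\int|x|^2d\bar\rho\le Cs$, and (F1) gives $\int|x|^4d\bar\rho\le Cs^2$.

*The regression function.* For $z\in\mathcal Z$ and small $c_2$,

$$|\mathcal Rh(z,v)|\le C_0b\sqrt M\,kd^{-1/2}|v|^2\le Ca_0^{-1}c_2^{3/2}|v|^2\le|v|^2/12 .$$

Let $\bar h$ be the extension from $\mathcal Z$ given by Lemma 6 with $L=1/6$, and put

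$$f^*(z,w)=|z|^2/6+\kappa\sum_j\omega_jw_j+\bar h(z).$$

Its gradient is $1/2$-Lipschitz. Since $b\sqrt M\le c_1\sqrt d/k$, the argument of Construction I gives $\|f^*\|\le Cs$ under $\bar\rho$. The derivative in $w_j$ is $\kappa\omega_j$. For a coordinate $l$ of $z$, we have $\partial_l^2f^*\ge1/6$, so (1) and (F3) give

$$\tfrac16\le E\,\partial_l^2f^*=\langle\partial_lf^*,\partial_l\bar V\rangle\le\sqrt{3/2}\,\|\partial_lf^*\| .$$

Thus Assumption A4 holds when $\kappa_0\le1/8$. By (23), and because $\bar h=h$ on $\mathcal Z$, the $n$-sample law of the model $(\bar\rho,f^*)$ is within $o(1)$ of that of (22).

Finally, multiply $(z,w)$ by the known constant $\sqrt{1-\eta}$, which does not change the information in the data. The Hessian of the potential then lies between $I$ and $\beta I$. The gradient of the regression function becomes 1-Lipschitz, and the norms of its components increase. The model is now admissible. Constructions I and II together prove (ii) for $n\le s^{cK}$.

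*Construction III: the dependence on $p$.* If $p\le s^3$, then $cs^{-1}\log p<1$ and there is nothing more to prove. Otherwise, take $N=\lfloor p/s\rfloor\ge\sqrt p$ disjoint sets $S_1,\dots,S_N$ of size $s$. Let $x\sim N(0,I_p)$, and consider the admissible functions $\kappa\sum_{l\in S_i}x^{(l)}$.

The pairwise divergences of the $n$-sample laws equal $ns\kappa^2$. A selected set with fewer than $m$ errors identifies $i$. By Fano's inequality, the failure probability is at least $1-(ns\kappa^2+\log2)/\log N$. This is at least $1/2$ when $n\le cs^{-1}\log p$, which completes (ii).

*The order of $n^*$.* Decrease $\kappa_0$ so that $cK\ge1$. Part (ii) gives $n^*\ge s^{cK}\ge s$, and hence $(n^*)^2\ge sn^*\ge c\log p$. Together with (i), these bounds give $\log n^*\asymp K\log s+\log\log p$. ∎

**Proof of Theorem 4:** Use Construction I with $\omega=0$, the given $k$, and $b=c_1\sqrt d/k$. Take $f^*=|z|^2/6+\bar h(z)$. For regular $\xi$, Assumptions A1–A3 hold as before, and the quadratic term ensures A4 as in Construction II.

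Let $x_{n+1}$ be a fresh design point. Since $n+1\le d^{k/8}$, Lemma 7(b) applies to all $n+1$ points. Up to $o(1)$ in total variation, $f^*(x_{n+1})-|z_{n+1}|^2/6$ is $N(0,b^2)$ and independent of the sample and of $x_{n+1}$. Such a variable misses any prediction by at least $b$ with probability greater than $0.31$. For some regular $\xi$, therefore, $E\|\check f-f^*\|^2\ge0.3\,b^2\ge cs/k^2$. ∎
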